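# Sharp Resolvent Complexity of Common Solutions of Variational Inclusions in Fixed Dimension, with and without the Combination Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified Halpern method of Chaloemyotphong and Kangtunyakarn replaces $N$ inclusions $0\in A_ix+Mx$ by one convex combination, so that one resolvent evaluation serves the whole family. We determine how far this saving can be carried in $\mathbb R^d$. We assume that the $A_i$ are $1$-inverse strongly monotone with $\|A_i0\|\le1$ and that a common solution lies in the unit ball. We count the resolvent evaluations needed to make all $N$ residuals at most $\varepsilon$. For fixed $d$, randomized methods and the worst $N$, this number has order $\varepsilon^{-(d-2)/2}+\log(1/\varepsilon)$ when $M$ is maximal monotone. The lemma that identifies solutions of the combination with common solutions fails for some $M$. If its conclusion is assumed, or even if $M$ is strictly monotone, the order becomes $\varepsilon^{-(d-3)/2}+\log(1/\varepsilon)$, so exactly one dimension is gained. For subdifferentials the order is $\log(1/\varepsilon)$. Deterministic methods attain these orders up to a logarithmic factor.

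**Keywords:** combination of variational inclusions; common solution; resolvent; oracle complexity; paramonotone operator

**MSC:** 47H05; 47J25; 49J40; 68Q17

## 1. Introduction

In this paper $H$ is a real Hilbert space with closed unit ball $\mathbb B$, and $M:H\to2^H$ is maximal monotone. We write $J^M_\lambda=(I+\lambda M)^{-1}$ and $J=J_1^M$. All complexity statements concern $H=\mathbb R^d$.

**Definition 1.** *A mapping $A:H\to H$ is $\alpha$-inverse strongly monotone, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. With $v_k\in Mx_k$ arbitrary, the operator $M$ is called*

- *strictly monotone if $\langle v_1-v_2,x_1-x_2\rangle=0$ implies $x_1=x_2$;*
- *paramonotone if $\langle v_1-v_2,x_1-x_2\rangle=0$ implies $v_1\in Mx_2$ and $v_2\in Mx_1$;*
- *$3$-monotone if $\langle v_1,x_2-x_1\rangle+\langle v_2,x_3-x_2\rangle+\langle v_3,x_1-x_3\rangle\le0$.*

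Strictly monotone operators are paramonotone. Subdifferentials of proper lower semicontinuous convex functions are $3$-monotone.

Put $VI(H,A,M)=\{x:0\in Ax+Mx\}$. Khuangsatung and Kangtunyakarn [2] proposed to treat a family of such inclusions through a convex combination. Their *combination lemma*, restated as Lemma 5 of [1], asserts that

$$VI\Big(H,\sum_{i=1}^Na_iA_i,M\Big)=\bigcap_{i=1}^NVI(H,A_i,M)\tag{1}$$

whenever the $A_i$ are inverse strongly monotone, the intersection is nonempty, $a_i>0$ and $\sum a_i=1$. We say that $M$ has the *combination property* if (1) holds for all such data.

Chaloemyotphong and Kangtunyakarn [1] joined this idea to Moudafi's split inclusion problem [3] and studied the iteration

$$\begin{cases}y_n=(1-\alpha_n)x_n+\alpha_n(\sigma_nSx_n+(1-\sigma_n)Tx_n),\\ x_{n+1}=\mu_nu+\varphi_ny_n+\theta_nW_A\big(x_n-\gamma A^*(I-W_B)Ax_n\big).\end{cases}\tag{2}$$

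Here $S,T$ are nonexpansive, $A:H_1\to H_2$ is bounded and linear, and

$$W_A=J^{M_A}_{\lambda_A}\Big(I-\lambda_A\sum a_iA_i\Big),\qquad W_B=J^{M_B}_{\lambda_B}\Big(I-\lambda_B\sum b_iB_i\Big).$$

One step of (2) evaluates each resolvent once, however large $N$ is. We ask whether all $N$ inclusions can be solved to a prescribed accuracy with a number of evaluations independent of $N$, and what that number is.

**Definition 2.** *An instance consists of a maximal monotone operator $M$ on $\mathbb R^d$ and $1$-inverse strongly monotone mappings $A_1,\dots,A_N$ with $\|A_i0\|\le1$, such that $\bigcap_iVI(\mathbb R^d,A_i,M)$ meets $\mathbb B$. Its residuals are*

$$R_ix=x-J(x-A_ix).$$

*A point $x$ is an $\varepsilon$-solution if $\|R_ix\|\le\varepsilon$ for every $i$.*

A *method* knows the $A_i$ completely. It learns about $M$ only through *queries*: it chooses any $p\in\mathbb R^d$ and $\lambda>0$ and receives $J^M_\lambda p$. Its queries and its output are measurable functions of the earlier answers and, if it is randomized, of a random seed. No other work is counted.

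For a class $\mathcal M$ of maximal monotone operators on $\mathbb R^d$, let $Q(\mathcal M,N,\varepsilon)$ be the least $q$ such that some randomized method with at most $q$ queries finds an $\varepsilon$-solution with probability at least $2/3$ on every instance with $M\in\mathcal M$.

The closest earlier work that we have found is qualitative. Ha et al. [4] disproved the analogue of (1) for equilibrium problems by letting two skew summands cancel. Inverse strong monotonicity excludes that mechanism. Bauschke, Boţ, Hare and Moursi [5] showed that, for two paramonotone operators, the dual solutions attached to a zero of the sum do not depend on that zero, and that this can fail otherwise.

On the quantitative side, one nonexpansive mapping needs only $O(\log(1/\varepsilon))$ evaluations in fixed dimension [6], and its dimension-free complexity is known exactly [7]. Work on finite-sum inclusions [8,9] measures the residual of the sum, whereas we require every individual residual to be small.

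Our results are as follows.

(i) For fixed $d$, we determine the order of $\sup_NQ(\mathcal M,N,\varepsilon)$ as $\varepsilon\to0$ (Corollary 1):

| Class $\mathcal M$ | Order |
|---|---|
| all maximal monotone operators | $\varepsilon^{-(d-2)/2}+\log(1/\varepsilon)$ |
| combination property; paramonotone; strictly monotone | $\varepsilon^{-(d-3)/2}+\log(1/\varepsilon)$ |
| $3$-monotone; subdifferentials | $\log(1/\varepsilon)$ |

(ii) The polynomial lower bounds have explicit constants and use only constant mappings $A_i$ (Theorem 1). In the strictly monotone case all $N$ inclusions have the same unique solution, so solving one of them exactly would solve them all.

(iii) At accuracy $1/256$ and for $N\ge2^d$, strictly monotone operators require exponentially many queries in $d$, while $O(d^2\log(2d))$ queries suffice for subdifferentials (Section 5).

The lower bounds use Spingarn's partial inverse [10] and the classical device of hiding a zero by bisection [11]. The upper bounds use the centre-of-gravity method of Levin and Newman (see [11]), polytope approximation [12], barycentric spanners [13] and Clarkson's sampling of constraints [14].

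## 2. Preliminaries

We write $N_D$ for the normal cone operator of a closed convex set $D$. The values of $M$ are convex, and $J$ is $1$-inverse strongly monotone. For an instance, $z$ always denotes a fixed common solution in $\mathbb B$. By the definition of $J$,

$$R_ix-A_ix\in M(x-R_ix),\qquad R_iz=0.\tag{3}$$

**Lemma 1.** *The following classical facts hold in $\mathbb R^d$.*

*(i) (Rockafellar [15]) If $G$ is continuous and monotone on a nonempty closed convex set $\Sigma$, then $G+N_\Sigma$ is maximal monotone. A sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other.*

*(ii) (Grünbaum [16]) A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

*(iii) (John; see [17]) For every nonempty compact convex set $P$ there are a point $c$ and a possibly degenerate ellipsoid $E$ centred at $0$ with $c+E\subset P\subset c+dE$.*

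*(iv) (Radon; see [17]) Any $d+2$ points can be divided into two groups whose convex hulls meet.*

**Lemma 2** ([12]). *Let $m\ge0$ and $0<\eta\le1$, and let $p_1,\dots,p_N\in\mathbb R^m$ have norm at most $2$. There is a set $\Lambda$ of at most $C_m\eta^{-\max\{m-1,0\}/2}$ indices such that every $p_j$ is within $\eta$ of $\operatorname{conv}\{p_i:i\in\Lambda\}$.*

**Proof.** We recall the argument for $m\ge1$. Let $P=\operatorname{conv}\{p_j\}$. Take a $\sqrt\eta$-net $\{b_k\}$ of the sphere of radius $3$ with $O(\eta^{-(m-1)/2})$ points, and let $q_k$ be the projection of $b_k$ onto $P$. Each $q_k$ is a convex combination of at most $m+1$ of the $p_j$. Collect these indices in $\Lambda$.

Given a unit vector $v$, let $q$ maximize $\langle v,\cdot\rangle$ on $P$. Choose $s\ge1$ with $b=q+sv$ on the sphere, and choose $k$ with $\|b-b_k\|\le\sqrt\eta$. Since $\langle b_k-q_k,q-q_k\rangle\le0$,

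$$\langle v,q-q_k\rangle\le\langle b-q,q-q_k\rangle\le\langle b-b_k,q-q_k\rangle-\|q-q_k\|^2\le\eta.$$

So the support functions of the two convex hulls differ by at most $\eta$ on unit vectors. □

**Lemma 3.** *(i) For every instance and all $x,y$,*

$$\langle R_ix-R_iy,x-y\rangle\ge\tfrac34\max\{\|R_ix-R_iy\|^2,\|A_ix-A_iy\|^2\}.$$

*In particular, $\|R_ix\|\le\frac43\|x-z\|$.*

*(ii) Let $F$ be $\alpha$-inverse strongly monotone. If $\|F\|\le\delta$ on a set of diameter at most $\Delta$, then $\|F\|\le\delta+\sqrt{\delta\Delta/\alpha}$ on its convex hull.*

**Proof.** (i) Put $r=R_ix-R_iy$ and $a=A_ix-A_iy$. By (3), $\langle r-a,x-y-r\rangle\ge0$. Hence $\langle r,x-y\rangle\ge\|r\|^2+\|a\|^2-\langle a,r\rangle$, which gives the claim.

(ii) For a convex combination $x=\sum\beta_kx_k$ of points of the set,

$$\alpha\sum\beta_k\|Fx-Fx_k\|^2\le\sum\beta_k\langle Fx-Fx_k,x-x_k\rangle=-\sum\beta_k\langle Fx_k,x-x_k\rangle\le\delta\Delta.$$

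Thus $\|Fx-Fx_k\|^2\le\delta\Delta/\alpha$ for some $k$. □

Given a tolerance $\delta\in(0,1]$, we say that an index $i$ *passes* at $x$ if $\|R_ix\|\le\delta$, and that it *fails* otherwise. Testing an index costs one query.

**Lemma 4.** *There is a deterministic rule that proposes points of $\mathbb B$ one at a time and has the following property. If each rejection of a proposal $x$ supplies the vector $R_ix$ of a failing index, then at most $3d\log(3/\delta)$ proposals can be rejected.*

**Proof.** Start with the body $\mathbb B$ and always propose the centroid $x$ of the current body. After a rejection, intersect the body with $\{y:\langle R_ix,x-y\rangle\ge0\}$. By Lemma 3(i), this half-space contains the ball of radius $3\delta/4$ about $z$. The body therefore always contains $(1-\tau)z+\tau\mathbb B$, where $\tau=3\delta/8$. After $k$ rejections, Lemma 1(ii) gives $\tau^d\le(1-1/e)^k\le e^{-k/3}$. □

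We next identify the operators for which (1) is valid. A convex subset $F$ of a convex set $C$ is a *face* if it contains every segment of $C$ whose relative interior it meets. The empty set is allowed.

**Lemma 5.** *$M$ has the combination property if and only if $Mx\cap My$ is a face of $My$ for all $x,y\in H$. In particular, every paramonotone $M$ has the property.*

**Proof.** Assume the face condition. The inclusion "$\supset$" in (1) follows from convexity of the values of $M$. Let $y$ be a common solution and let $w=-\sum a_iA_ix\in Mx$. Then

$$0\le\sum a_i\langle w+A_iy,x-y\rangle=-\sum a_i\langle A_ix-A_iy,x-y\rangle,$$

so $A_ix=A_iy$ for all $i$. Hence $w\in Mx\cap My$ is a convex combination, with positive weights, of the points $-A_ix\in My$. The face condition gives $-A_ix\in Mx$.

Conversely, suppose that $w_1,w_2\in My$ and $aw_1+(1-a)w_2\in Mx$ with $0<a<1$. Identity (1) for the constant mappings $A_i\equiv-w_i$ gives $w_1,w_2\in Mx$.

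Finally, let $M$ be paramonotone and $w\in Mx\cap My$. For $w'\in My$ we have $\langle w-w',x-y\rangle\ge0$, with equality exactly when $w'\in Mx$. So $Mx\cap My$ is a face of $My$. □

For a nonempty closed convex set $D\subset\mathbb R\times\mathbb R^m$, define $M_D$ by

$$(u,s)\in M_D(t,y)\iff(u,y)\in N_D(t,s).\tag{4}$$

This is a partial inverse of $N_D$ [10]. Exchanging $y$ and $s$ preserves the inner products in the definition of monotonicity, so $M_D$ is maximal monotone.

**Example 1.** *Let $D=\{(t,s)\in\mathbb R^2:0\le t\le1-|s|\}$, $M=M_D$, $A_1\equiv(0,-1)$, $A_2\equiv(0,1)$ and $a_1=a_2=\frac12$. Then (1) fails.*

**Proof of Solution.** By (4), the two individual solution sets are $\{0\}\times[0,\infty)$ and $\{0\}\times(-\infty,0]$. They meet only at the origin. The solution set of the combination is $M^{-1}(0)=[0,1]\times\{0\}$. □

**Remark 1.** *The first operator in [5, Example 2.9], introduced there for another purpose, also violates the face condition.*

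The last lemma shows what $d+1$ queries can reveal about all $N$ inclusions. For a point $x$, put $w_j=-A_jx$. Let $I(x)$ index the vertices of a simplex of largest volume formed from the $w_j$, with volume measured in their affine hull. Then $|I(x)|\le d+1$. As in [13], Cramer's rule gives, for every $j$,

$$w_j=\sum_{i\in I(x)}c_{ji}w_i,\qquad\sum_{i\in I(x)}c_{ji}=1,\qquad|c_{ji}|\le1.\tag{5}$$

**Lemma 6.** *Let $\|x\|\le3$, and suppose that $\|R_ix\|\le\delta$ for all $i\in I(x)$. Then, for all $j,k$,*

$$|\langle w_j-w_k,x-z\rangle|\le20d\delta,\qquad\|A_jx-A_jz\|^2\le20d\delta.$$

*If $M$ is $3$-monotone, then also $\|R_jx\|^2\le40d\delta$ for all $j$.*

**Proof.** We have $\|x-z\|\le4$, $\|w_j\|\le4$, $\|A_jz\|\le2$ and $\|R_jx\|\le6$. Put

$$\ell_j=\langle w_j,x-z\rangle,\qquad g_j=\langle A_jx-A_jz,x-z\rangle\ge\|A_jx-A_jz\|^2.$$

Let $i\in I(x)$ and let $j$ be arbitrary. From (3) and $-A_jz\in Mz$ we get $\langle R_ix+w_i+A_jz,x-z-R_ix\rangle\ge0$. Hence

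$$\ell_i-\ell_j-g_j=\langle w_i+A_jz,x-z\rangle\ge-10\delta.\tag{6}$$

In particular, $|\ell_i-\ell_{i'}|\le10\delta$ for $i,i'\in I(x)$. By (5), $|\ell_i-\ell_j|\le10d\delta$ for every $j$. Now (6) gives $g_j\le20d\delta$, and the first two claims follow.

For the last claim, apply $3$-monotonicity to the pairs

$$(z,-A_jz),\qquad(x-R_jx,w_j+R_jx),\qquad(x-R_ix,w_i+R_ix).$$

Expanding, we obtain

$$\begin{aligned}\|R_jx\|^2&\le\ell_i-\ell_j-g_j+\langle A_jx-A_jz,R_jx\rangle+\langle R_ix,w_j-w_i+R_jx+x-z\rangle\\&\le10d\delta+\tfrac14\|R_jx\|^2+18\delta.\end{aligned}$$

Thus $\|R_jx\|^2\le40d\delta$. □

## 3. Main Result

We first prove the lower bounds.

**Theorem 1.** *Let $N\ge1$ and $0<\varepsilon<1/8$.*

*(i) If $d\ge3$ and $\mathcal M$ consists of all maximal monotone operators, then*

$$Q(\mathcal M,N,\varepsilon)\ge\tfrac14\min\{N,(64\varepsilon)^{-(d-2)/2}\}.$$

*(ii) If $d\ge4$ and $\mathcal M$ consists of the strictly monotone ones, then*

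$$Q(\mathcal M,N,\varepsilon)\ge\tfrac14\min\{N,(64\varepsilon)^{-(d-3)/2}\}.$$

*(iii) If $d\ge1$ and $\mathcal M$ consists of the gradients of differentiable strictly convex functions, then $Q(\mathcal M,N,\varepsilon)\ge c\log(1/\varepsilon)$ for all sufficiently small $\varepsilon$, with an absolute constant $c>0$.*

*Parts (i) and (ii) hold already for constant mappings $A_i$.*

**Proof. Step 1.** We construct convex sets that differ from a cylinder only over one small cap.

Let $m\ge2$. A maximal subset of the unit sphere of $\mathbb R^m$ with mutual distances at least $8\sqrt\varepsilon$ has at least $(64\varepsilon)^{-(m-1)/2}$ points. Indeed, the balls of radius $8\sqrt\varepsilon$ about their projections cover the unit ball of $\mathbb R^{m-1}$. Choose such points $v_1,\dots,v_n$, where

$$n=\min\{N,\lceil(64\varepsilon)^{-(m-1)/2}\rceil\},$$

and put $v_i=v_1$ for $n<i\le N$. The caps

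$$C_k=\{s:\|s\|\le1,\ \langle v_k,s\rangle>1-8\varepsilon\},\qquad1\le k\le n,$$

are disjoint. A common point of $C_k$ and $C_l$ would give $\|v_k+v_l\|>2(1-8\varepsilon)$, and hence $\|v_k-v_l\|^2<64\varepsilon$.

For $\sigma\in\{-\frac12,\frac12\}$, put

$$D_0=\{(t,s):|t|\le\tfrac12,\ \|s\|\le1\},\qquad D_{k,\sigma}=\{(t,s)\in D_0:\langle v_k,s\rangle+8\varepsilon|t-\sigma|\le1\}.$$

These closed convex sets contain the origin and have three properties.

(a) $(0,v_i)\in M_{D_{k,\sigma}}(\sigma,0)$ for every $i$, because $(\sigma,v_i)\in D_{k,\sigma}$.

(b) If $(u,s)\in M_{D_0}(t,y)$ and $s\notin C_k$, then $(u,s)\in M_{D_{k,\sigma}}(t,y)$. Indeed, $(t,s)\in D_{k,\sigma}\subset D_0$, so $N_{D_0}(t,s)\subset N_{D_{k,\sigma}}(t,s)$.

(c) If $(t',s)\in D_{k,\sigma}$, $\|s-v_k\|\le3\varepsilon$ and $|t-t'|\le\varepsilon$, then $t\sigma>0$. Indeed, $|t'-\sigma|\le3/8$, so $|t-\sigma|<1/2$.

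**Step 2.** We prove (i).

Take $m=d-1$, $A_i\equiv-(0,v_i)$ and $M=M_{D_{k,\sigma}}$, with $k$ and $\sigma$ independent and uniform. By (a), $(\sigma,0)$ is a common solution. By (3), (4) and (c), every $\varepsilon$-solution $(t,y)$ satisfies $t\sigma>0$.

Consider a method with $q$ queries. Run it, with the same seed, on the reference operator $M_{D_0}$. A query $(p,\lambda)$ with answer $x$ yields the element $(p-x)/\lambda=(u,s)$ of $M_{D_0}x$. The $q$ vectors $s$ meet at most $q$ caps, so they all avoid $C_k$ with probability at least $1-q/n$.

On this event, (b) and the single-valuedness of resolvents show that the run on $M$ is identical to the reference run for both values of $\sigma$. Its output is wrong for at least one of them. The failure probability is therefore at least $\frac12(1-q/n)$. If it is at most $1/3$, then $q\ge n/3$.

**Step 3.** We use one more coordinate to make the operators strictly monotone.

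Take $m=d-2$, write $x=(t,y,\xi)$, and put $A_i\equiv-(0,v_i,0)$. For $\omega\in[0,\frac12)$ and integers $l\ge0$, define

$$b_l^-=2^{-l}(\lfloor2^l\omega\rfloor-1),\qquad b_l^+=2^{-l}(\lfloor2^l\omega\rfloor+2).$$

Both sequences tend to $\omega$. The differences $b^-_{l+1}-b^-_l$ and $b^+_l-b^+_{l+1}$ belong to $\{2^{-l-1},2^{-l}\}$.

Define $\chi=\chi_\omega:\mathbb R\to\mathbb R$ by $\chi(b_l^\pm)=\pm2^{-l-2}$ and $\chi(\omega)=0$, with affine interpolation and with slope $1/4$ outside $[b_0^-,b_0^+]$. All difference quotients of $\chi$ lie in $[\frac18,\frac14]$. Outside $[b_l^-,b_l^+]$, the function depends only on $\lfloor2^l\omega\rfloor$.

For $\vartheta\ge0$, let $\kappa=\max\{\vartheta-|\chi|,0\}$. On the slab $\Sigma=\{x:|t|\le\frac12\}$, define

$$G_\vartheta(t,y,\xi)=\big(\chi(\xi)^2t+\kappa(\xi)^2(t-\sigma),\ \varepsilon y,\ \chi(\xi)\big).$$

For real numbers with $|b|,|b'|\le1$ we have

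$$(a^2b-a'^2b')(b-b')=(ab-a'b')^2-bb'(a-a')^2\ge-(a-a')^2.$$

Apply this to both terms of the first coordinate of $G_\vartheta$. Write $\Delta\chi=\chi(\xi)-\chi(\xi')$, and note that $|\kappa(\xi)-\kappa(\xi')|\le|\Delta\chi|$ and $(\xi-\xi')\Delta\chi\ge4(\Delta\chi)^2$. We obtain

$$\langle G_\vartheta x-G_\vartheta x',x-x'\rangle\ge\varepsilon\|y-y'\|^2+2(\Delta\chi)^2.\tag{7}$$

If $y=y'$ and $\xi=\xi'$, the left side equals $(\chi(\xi)^2+\kappa(\xi)^2)(t-t')^2$. Thus $G_\vartheta$ is monotone, and it is strictly monotone when $\vartheta>0$.

Put $\widetilde M_D(t,y,\xi)=M_D(t,y)\times\{0\}$ and

$$M^0_\omega=\widetilde M_{D_0}+G_0,\qquad M_{\omega,k,\sigma}=\widetilde M_{D_{k,\sigma}}+G_\vartheta\quad(\vartheta>0).$$

In both cases the domain of $\widetilde M_D$ lies in $\Sigma$ and contains the interior point $0$ of $\Sigma$. Maximality gives $\widetilde M_D+N_\Sigma=\widetilde M_D$, so both sums are maximal monotone by Lemma 1(i). The first does not depend on $k$ or $\sigma$. The second is strictly monotone, and by (a) it has the common solution $z=(\sigma,0,\omega)\in\mathbb B$.

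Let $x=(t,y,\xi)$ be an $\varepsilon$-solution for $M_{\omega,k,\sigma}$, and put $x'=(t',y',\xi')=x-R_kx$. By (3),

$$R_kx+(0,v_k,0)\in M_{\omega,k,\sigma}x'.\tag{8}$$

The last coordinate gives $|\chi(\xi')|\le\varepsilon$, so $|\xi'-\omega|\le8\varepsilon<1$. Compare (8) with $(0,v_k,0)\in M_{\omega,k,\sigma}z$ and use (7):

$$\varepsilon\|y'\|^2\le\langle R_kx,x'-z\rangle\le\varepsilon\sqrt{2+\|y'\|^2}.$$

Hence $\|y'\|\le\sqrt2$. The middle coordinate of (8) provides $s$ with $(t',s)\in D_{k,\sigma}$ and $\|s+\varepsilon y'-v_k\|\le\varepsilon$. By (c), we again have $t\sigma>0$.

**Step 4.** We prove (ii).

Fix a query $(p,\lambda)$ to $M^0_\omega$. The last coordinate $\xi$ of the answer solves $\xi+\lambda\chi_\omega(\xi)=p_d$, so $\xi=\omega$ only when $\omega=p_d$. If $\xi\ne\omega$, then $\xi\notin[b_l^-,b_l^+]$ for some $l$. In that case every $\omega'$ with $\lfloor2^l\omega'\rfloor=\lfloor2^l\omega\rfloor$ satisfies $\chi_{\omega'}(\xi)=\chi_\omega(\xi)$, and therefore gives the same answer in all coordinates.

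It follows that a fixed query has only countably many answers as $\omega$ varies. By induction, a method with a fixed seed makes only countably many different queries. So, for all but countably many $\omega$, none of its answers has $\xi=\omega$.

Now take a method with $q$ queries, and choose $\omega,k,\sigma$ uniformly, independently of each other and of the seed. By Fubini's theorem, almost surely all answers in the run on $M^0_\omega$ have $\chi_\omega(\xi)\ne0$. We can therefore fix $\vartheta>0$ so small that, with probability at least $11/12$, they all have $|\chi_\omega(\xi)|\ge\vartheta$. At such points $G_\vartheta=G_0$.

For each answer $x$ in this run, write $(p-x)/\lambda-G_0x=(u,s,0)$. With probability at least $11/12-q/n$, the event just described occurs and no $s$ lies in $C_k$. By (b), the run on $M_{\omega,k,\sigma}$ is then identical to the reference run for both values of $\sigma$. As in Step 2, we get $\frac12(\frac{11}{12}-\frac qn)\le\frac13$, that is, $q\ge n/4$.

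**Step 5.** We prove (iii).

It suffices to treat $d=N=1$. One may then repeat the mapping $A_1$, and let $M$ act as the identity and $A_1$ as zero on further coordinates. For $d=1$, a query finds the intersection of the graph of $M$ with the line $\{(x,v):x+\lambda v=p\}$.

Choose eight interior points of the square $[-\frac12,\frac12]^2$, no three collinear, with all connecting slopes in $(-1,-\frac12)$. Centre at each a closed axis-parallel square of side $\rho$. For small $\rho$, these squares are disjoint and interior to the large square, no line meets three of them, and every line meeting two has slope in $[-1,-\frac12]$. Repeat this pattern by homothety for $n$ levels, where $n$ is the largest integer with $\rho^n>12\varepsilon$.

A word $\omega\in\{1,\dots,8\}^n$ determines a nested chain of squares. Let $(z_\omega,v_\omega)$ be the centre of the last one. By affine interpolation, there is one function $A_1$ with difference quotients in $[\frac12,1]$ and $A_1z_\omega=-v_\omega$ for all $\omega$. It is $1$-inverse strongly monotone, and $|A_10|\le1$.

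Let the graph of $M_\omega$ join the lower left corners of the chain and then the upper right corners in reverse order. Continue it with slope $1$ at both ends. This function is continuous and strictly increasing, and $M_\omega z_\omega=v_\omega$. By Lemma 3(i), an $\varepsilon$-solution lies within $6\varepsilon$ of $z_\omega$. Distinct $z_\omega$ are at least $\rho^n$ apart, so an $\varepsilon$-solution determines $\omega$.

Choose $\omega$ uniformly. At each query, reveal further letters one by one until the query line misses the newest square or the word is exhausted. The revealed letters determine the answer. Conditionally on the past, the number $X$ of new letters satisfies $\Pr(X\ge k)\le4^{1-k}$ for $k\ge1$, so $\mathbb E\,2^X\le4$.

By Markov's inequality, $q$ queries reveal the whole word with probability at most $4^q2^{-n}$. If they do not, the conditional probability of success is at most $1/8$. Success with probability $2/3$ therefore requires $q\ge(n-1)/2$. □

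We now show that the exponents in Theorem 1 cannot be increased, even for nonconstant mappings $A_i$.

**Theorem 2.** *Let $d\ge1$, and consider either of the following cases:*

*(i) $M$ is an arbitrary maximal monotone operator, and $\nu=\max\{d-2,0\}/2$;*

*(ii) $M$ is known to have the combination property, and $\nu=\max\{d-3,0\}/2$.*

*Put $K=\min\{N,\varepsilon^{-\nu}\}$ and $L=\log(1/\varepsilon)$. There are $C,\varepsilon_0>0$, depending only on $d$, such that for $0<\varepsilon\le\varepsilon_0$ a deterministic method finds an $\varepsilon$-solution of every instance with at most $CKL$ queries. A randomized method always finds one and uses at most $C(K+L^3)$ queries in expectation.*

*If $M$ is $3$-monotone and $0<\varepsilon\le1$, a deterministic method needs at most*

$$(d+1)\big(1+3d\log(120d/\varepsilon^2)\big)\tag{9}$$

*queries.*

**Proof.** For $3$-monotone $M$, use Lemma 4 with $\delta=\varepsilon^2/(40d)$ and test $I(x)$ at every proposal. By Lemma 6, the first proposal at which all these indices pass is an $\varepsilon$-solution. This gives (9).

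In the other cases, $C$ denotes constants depending only on $d$. For sufficiently small $\eta>0$ we shall find a $C\eta$-solution. It then suffices to take for $\eta$ a small multiple of $\varepsilon$.

**Step 1.** We locate the vectors $A_jz$ and some coordinates of $z$.

Use Lemma 4 with tolerance $\eta^6$, testing $I(x)$ at every proposal. After at most $CL$ queries we have $x^0\in\mathbb B$ at which all of $I(x^0)$ passes. Put $w_j^0=-A_jx^0$ and $P=\operatorname{conv}\{w^0_j\}$. By Lemma 6,

$$\|w_j^0+A_jz\|\le C\eta^3\quad\text{for all }j.\tag{10}$$

Choose $c+E\subset P\subset c+dE$ as in Lemma 1(iii). Let $\tau_1\ge\dots\ge\tau_d\ge0$ be the semiaxes of $E$, with orthonormal directions $e_1,\dots,e_d$. Let $m$ be the number of semiaxes exceeding $\eta$. Since $c\pm\tau_ke_k\in P$, Lemma 6 also gives

$$|\langle e_k,x^0-z\rangle|\le C\eta^5\quad\text{for }k\le m.\tag{11}$$

If $m=d$, then $x^0$ is a $C\eta$-solution by Lemma 3(i). In case (ii) with $m=d-1\ge1$, we go to Step 4. In all remaining cases $\max\{m-1,0\}/2\le\nu$, and we use Steps 2 and 3.

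**Step 2.** We reduce the family to at most $CK$ indices.

Apply Lemma 2 to the projections of the $w_j^0$ onto $\operatorname{span}\{e_1,\dots,e_m\}$. The complementary projection of $P$ has diameter at most $2d\eta$. We obtain a set $\Lambda$ with $|\Lambda|\le CK$ such that every $w_j^0$ is within $C\eta$ of $\operatorname{conv}\{w_i^0:i\in\Lambda\}$.

It is enough to find $x\in\mathbb B$ with

$$\|R_ix\|\le C\eta^2\quad(i\in\Lambda),\qquad\|A_jx-A_jz\|\le C\eta\quad(1\le j\le N).\tag{12}$$

Indeed, by (10) and (12), each $-A_jx$ is within $C\eta$ of a point $w\in\operatorname{conv}\{-A_ix:i\in\Lambda\}$. The mapping $F(v)=J(x+v)-x$ is $1$-inverse strongly monotone, and $F(-A_ix)=-R_ix$. Lemma 3(ii) gives $\|Fw\|\le C\eta$. Since $F$ is nonexpansive, $\|R_jx\|\le C\eta$.

For the deterministic method, restart Lemma 4 with tolerance $\eta^4$ and test $I(x)\cup\Lambda$ at every proposal. By Lemma 6, the first proposal that passes satisfies (12). The cost is at most $CKL$.

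**Step 3.** We remove the factor $L$ by sampling.

Again restart Lemma 4 with tolerance $\eta^4$. Let $n_0$, with $2\le n_0\le CL$, bound the number of proposals, and put $s=\lceil\sqrt{|\Lambda|\log n_0}\rceil$. Keep a set $U\subset\Lambda$, initially empty, and treat each proposal $x$ as follows.

1. Test $I(x)$, $U$, and $s$ independent uniform samples from $\Lambda$. If an index fails, reject $x$ and move to the next proposal.
2. Otherwise test all of $\Lambda$, and let $V$ be the set of failing indices. If $V=\emptyset$, output $x$, which satisfies (12).
3. If $0<|V|\le s$, record $x$ and add $V$ to $U$.
4. Stop if $d+2$ points have been recorded. Otherwise reject $x$, using an index of $V$.

Suppose that $d+2$ points have been recorded. Divide them as in Lemma 1(iv), and output a point $x$ common to the two convex hulls.

Each $i\in\Lambda$ fails at no more than one recorded point, since afterwards it belongs to $U$. It therefore passes throughout one of the two groups, and Lemma 3 gives $\|R_ix\|\le C\eta^2$. By Lemma 6, each mapping $A_j(\cdot)-A_jz$ has norm at most $C\eta^2$ at all recorded points. By Lemma 3(ii), it has norm at most $C\eta$ at $x$. Thus (12) holds.

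Operation 1 costs at most $Cs$ queries per proposal, because $|U|\le(d+2)s$. At most $d+2$ full tests of $\Lambda$ have $|V|\le s$. If more than $s$ indices of $\Lambda$ fail at a proposal, the sample misses them all with probability at most $\exp(-s^2/|\Lambda|)\le1/n_0$. The expected number of other full tests is therefore at most $1$. The expected cost is at most

$$Cn_0s+(d+3)|\Lambda|\le C(K+L^3).$$

**Step 4.** We treat case (ii) with $m=d-1\ge1$ by bisection.

Put $t^*=\langle e_d,z-x^0\rangle\in[-2,2]$. By (11), for small $\eta$,

$$\|x^0+t^*e_d-z\|\le\eta^4/2.\tag{13}$$

Let $t\in[-2,2]$ and $x=x^0+te_d$. We claim that $d+2$ queries yield either an exact common solution or one of the conclusions $t^*\le t+\eta$ and $t^*\ge t-\eta$.

Test $I(x)$ with tolerance $\eta^4$. If some $i$ fails, then Lemma 3(i) and (13) give

$$(t-t^*)\langle R_ix,e_d\rangle\ge\tfrac34\|R_ix\|^2-\tfrac12\eta^4\|R_ix\|>0,$$

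which determines the sign of $t-t^*$.

Suppose that all of $I(x)$ passes. Put $w_j=-A_jx$, and let $\bar w$ be the mean of the $w_i$ over $i\in I(x)$. One more query gives

$$x'=J(x+\bar w),\qquad v=x+\bar w-x'\in Mx'.$$

By Lemma 3(ii), $\|x'-x\|\le C\eta^2$. Without further queries, form

$$h_j=v+A_jx',\qquad\Gamma=\{q:\langle h_j,q\rangle\ge0\text{ for all }j\}.$$

Each $A_j+M$ is monotone, so $x'-z\in\Gamma$.

We show that

$$\Gamma\cap e_d^\perp=\{0\}.\tag{14}$$

Let $q\perp e_d$ be a unit vector. Then $c\pm\eta q\in P$. Moreover, $\|w_j-w_j^0\|\le C\eta^2$ by Lemma 6 and (10). Hence $\langle w_j-w_k,q\rangle\ge\eta$ for some $j,k$. By (5), the point $\bar w+(w_j-w_k)/(2d+2)$ lies in $\operatorname{conv}\{w_i:i\in I(x)\}$. Some $i\in I(x)$ therefore satisfies $\langle w_i-\bar w,q\rangle\ge\eta/(2d+2)$. Since

$$\|h_i-(\bar w-w_i)\|\le2\|x'-x\|\le C\eta^2,$$

we get $\langle h_i,q\rangle<0$ for small $\eta$. This proves (14).

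If $\langle e_d,\cdot\rangle\ge0$ on $\Gamma$, then $\langle e_d,x'-z\rangle\ge0$, so $t^*\le t+\eta$. Likewise, if $\langle e_d,\cdot\rangle\le0$ on $\Gamma$, then $t^*\ge t-\eta$.

Otherwise there are $q_\pm\in\Gamma$ with $\langle e_d,q_\pm\rangle=\pm1$. By (14), $q_-=-q_+$. For every $q\in\Gamma$, the vector $q-\langle e_d,q\rangle q_+$ then lies in $\Gamma\cap e_d^\perp$. So $\Gamma$ is the line $\mathbb Rq_+$.

By Farkas' lemma, the convex cone generated by the $h_j$ is the subspace $\Gamma^\perp$. In particular, $-\sum h_j=\sum b_jh_j$ for some $b_j\ge0$. Normalizing the numbers $1+b_j$ gives strictly positive weights $a_j$ with sum $1$ such that

$$0=\sum a_jh_j\in\sum a_jA_jx'+Mx'.$$

By the combination property, $x'$ is an exact common solution. The claim follows.

Starting from $[\alpha,\beta]=[-2,2]$, apply the claim at midpoints while maintaining $t^*\in[\alpha-\eta,\beta+\eta]$. After at most $CL$ queries, we have either an exact solution or a number $t$ with $|t-t^*|\le2\eta$. In the second case, $x^0+te_d$ is a $C\eta$-solution by (13) and Lemma 3(i). □

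**Corollary 1.** *Fix $d\ge1$. As $\varepsilon\to0$,*

$$\sup_NQ(\mathcal M,N,\varepsilon)=\Theta\big(\varepsilon^{-\nu}+\log(1/\varepsilon)\big),$$

*with constants depending on $d$, where*

*(i) $\nu=\max\{d-2,0\}/2$ for the class of all maximal monotone operators;*

*(ii) $\nu=\max\{d-3,0\}/2$ for those with the combination property, for the paramonotone ones, and for the strictly monotone ones;*

*(iii) $\nu=0$ for the $3$-monotone ones and for subdifferentials.*

**Proof.** The lower bounds follow from Theorem 1 and Lemma 5. For $\nu=0$, use the deterministic methods of Theorem 2. For $\nu>0$, stop the randomized method after three times the bound on its expected cost, and note that $L^3=O(\varepsilon^{-\nu})$. □

## 4. Application

### 4.1. Split Combination of Variational Inclusion Problem

In the split setting, the lower bounds persist when the unknown has only one or two coordinates. Take $H_2=\mathbb R^d$, $M_A=0$ and $A_i=0$. Suppose that some $x^*$ in the unit ball of $H_1$ satisfies $Ax^*\in\bigcap_iVI(H_2,B_i,M_B)$. The task is to find, with probability at least $2/3$, a point $x$ such that $Ax$ is an $\varepsilon$-solution for $(M_B,B_1,\dots,B_N)$.

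**Corollary 2.** *Let $0<\varepsilon<1/8$. For a suitable known linear isometry $A$ and constant mappings $B_i$, the number of evaluations of resolvents of $M_B$ needed for this task is at least*

*(i) the bound in Theorem 1(i), when $H_1=\mathbb R$ and $d\ge3$;*

*(ii) the bound in Theorem 1(ii), when $H_1=\mathbb R^2$, $d\ge4$ and $M_B$ is strictly monotone.*

**Proof.** The common solutions in the proof of Theorem 1 are $(\sigma,0)$ and $(\sigma,0,\omega)$. Use those instances in $H_2$, with $At=(t,0)$ and $A(t,\xi)=(t,0,\xi)$, respectively. □

### 4.2. Modified Halpern Iterative Method

Every step of (2) makes one query to $M_B$. Corollary 2 therefore bounds from below the number of steps needed to guarantee small individual residuals. The bound is unaffected by adaptive or random weights $b_i$, by variable step sizes, or by inertial terms.

The convergence theorem of [1] concerns the combined problem, and our results do not contradict it. They concern the passage from that problem to the individual inclusions.

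## 5. Numerical Examples

**Example 2.** *In (2), take $H_1=H_2=\mathbb R^2$, $A=S=T=I$, $M_B=0$ and $B_i=0$. Take $M_A$, $A_i$ and $a_i$ from Example 1, and let $u=x_1=(1,0)$. Then both individual residuals have norm $1/\sqrt2$ at every step, whenever $\mu_n+\varphi_n+\theta_n=1$.*

**Proof of Solution.** We have $W_Au=u$, so $x_n=u$ for all $n$. The projection of $(1,\pm1)$ onto $D$ is $(\frac12,\pm\frac12)$. By (4), $J(1,\pm1)=(\frac12,\pm\frac12)$, and the residuals are $(\frac12,\mp\frac12)$. □

**Example 3.** *Let $\varepsilon=1/256$ and $N\ge2^d$. Theorem 1 gives the lower bounds $2^{d-4}$ and $2^{d-5}$, while (9) is $O(d^2\log(2d))$. Table 1 evaluates these formulas.*

**Table 1.** Bounds on the number of resolvent evaluations.

| $d$ | Subdifferential, at most | Strictly monotone, at least | Maximal monotone, at least |
|---|---|---|---|
| 30 | $5.4\times10^4$ | $3.3\times10^7$ | $6.7\times10^7$ |
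| 50 | $1.6\times10^5$ | $3.5\times10^{13}$ | $7.0\times10^{13}$ |
| 100 | $6.3\times10^5$ | $3.9\times10^{28}$ | $7.9\times10^{28}$ |

## 6. Conclusions

(i) In fixed dimension, the instances of Definition 2 can be solved with a number of resolvent evaluations independent of $N$. Corollary 1 gives its exact order for randomized methods.

(ii) Identity (1) requires the face condition of Lemma 5. For $d\ge3$, assuming it lowers the accuracy exponent by exactly $1/2$, and strict monotonicity lowers it no further.

(iii) We have not determined whether deterministic methods need the extra factor $\log(1/\varepsilon)$ when $\nu>0$.
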